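# Memory, views and depth in multi-step learning of invariant features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arguments for multi-step learning often assume that an invariant feature is supplied by an oracle. We determine the cost of such a feature when the symmetry is unknown. A group of order $N$ acts on two objects with unstructured appearances. Each available move sends a view to a uniformly random, but repeatable, view of the same object. A trained predictor has memory $S$ and makes $T$ adaptive moves from its input, composed to depth at most $s$. It may also make $T$ moves from stored examples, but only before the input arrives. We show that the objects can be told apart exactly when
$$T\,(Ss+T)\gtrsim N,$$
up to a factor $e^{O(\sqrt{\log N})}$. Above this threshold one labeled example suffices. Below it, unlimited training data and computation give accuracy close to guessing. This yields a strict hierarchy in depth, with polynomial gaps. The lower bound holds for any joint distribution with i.i.d. appearances, independent moves, and well-spread inputs and move outcomes. Its proof uses a stable committee of the predictor's own runs to pass the depth-blind bound $ST^2\gtrsim N$ given by standard methods.

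## 1 Introduction

In the usual account of learning with a symmetry, a group $G$ acts on the input space and labels are constant on orbits. If the projection to the orbit space is available, few labels are needed. Poggio et al. (2012) and Mallat (2012) proposed building such a projection through a sequence of representations. Fraser (2016) studied this idea using joint statistical models on $X\times Y$. She showed that invariant features for successive factors of $G$ can turn a cost multiplicative in the sizes of the factors into an additive one.

That analysis obtains the features from oracles. Its closing discussion points to temporal data, which moves along orbits, as their source, and raises the question of when intermediate representations are needed. We ask the corresponding quantitative question. If the action is unknown, and one can only move along orbits and watch, what does the feature cost, and how much does each further step save?

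We measure the size $S$ of what is learned, the number $T$ of transformed views used to evaluate the feature, and the depth $s$ to which transformations are composed. A step here is one transformation in such a composition. Training may have any number of stages.

Our main result (Theorems 1 and 4) is that, for independent uniformly random moves, the threshold for learning is $T(Ss+T)=|G|^{1+o(1)}$. Below $T\approx\sqrt{|G|}$, the product of the three resources must therefore reach the order of the group. For example, take $S=T=|G|^{2/5}$. Depth of order $|G|^{1/5}$ then gives small error, while depth $|G|^{0.19}$ leaves the error near $1/2$. The lower bound allows every move to depend on everything seen so far. It does require that stored examples be transformed only before the input arrives.

Tahmasebi and Weber (2025) count the transformations needed to symmetrize a model by fixed averaging under a known action. Shen et al. (2026) give a space–time tradeoff for detecting clusters with random-walk oracles. In our setting moves are repeatable and adaptive, and this is what lets depth matter.

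The closest techniques come from cryptography. Our upper bound adapts the chains of Hellman (1980), in the bounded-length form used by Akshima et al. (2020). For lower bounds, presampling (Unruh, 2007; Coretti et al., 2018) gives conditions of the form $ST^2\gtrsim N$, which do not involve depth. Dinur et al. (2025) obtain $T(S+T)\gtrsim N$ for several problems, but only for non-adaptive queries. Akshima et al. (2020) conjectured the threshold $T(Ss+T)$ for finding $s$-block hash collisions. It is known for constant $s$ (Ghoshal and Komargodski, 2022) and for $s\approx T$. The general bound of Akshima et al. (2022) leaves a polynomial gap in between. Our argument closes that gap for procedures that explore forward from their input (Appendix C).

Section 2 describes the setting and Section 3 proves the general lower bound. Section 4 applies it to group-invariant features. The matching learner is given in Appendix B.

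## 2 Setting

Let $V$ be a finite set of *views*, $\Sigma$ a finite set of *moves*, and $Y$ a finite set of labels. Let $p$ be a joint distribution on $V\times Y$. Write $\beta=\max_y p(y)$ for the accuracy of the best constant guess.

**Definition 1.** An *environment* consists of the following independent random variables, called *cells*:

- for each $v\in V$, an *appearance* $\varphi(v)$ in a finite set $X$, with the same law for all $v$;
- for each $v\in V$ and $a\in\Sigma$, an *outcome* $v\cdot a\in V$.

The cells $\varphi(v)$ and $v\cdot a$ *belong* to $v$. The environment is *$N$-spread* if the marginal of $p$ on $V$, and the law of every outcome, give mass at most $1/N$ to each view.

The environment is drawn once and then fixed. Each realization determines a distribution of $(\varphi(v),y)$, so the realizations form a joint statistical model on $X\times Y$. An algorithm holding a view sees only its appearance, and can apply moves to it.

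**Definition 2.** A *memory of size $S$* is a string of $S$ bits together with a list of at most $S$ views. A *predictor with budget $(T,s)$* is an arbitrary algorithm that receives a memory and proceeds in two phases.

1. *Rehearsal.* It makes at most $T$ moves, each applied to a stored view or to a view obtained in this phase.
2. *Exploration.* It receives $v_0$, where $(v_0,y)\sim p$. It makes at most $T$ moves, each applied to $v_0$ or to a view obtained in this phase. Every such view must be obtained from $v_0$ by a chain of at most $s$ moves.

It then outputs a label. Its *accuracy* is the probability that this label is $y$.

We always take $S\ge1$ and $1\le s\le T$. A *learner* is a predictor together with a training procedure that chooses the memory. In Section 3 training may inspect the whole environment.

## 3 A lower bound at every depth

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Consider an $N$-spread environment and a deterministic predictor with budget $(T,s)$, and suppose
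$$T(Ss+T)\le N\exp\big(-C\sqrt{\ln|V|}\big).$$
Then, with probability at least $1-1/|V|$ over the environment, every memory of size $S$ gives accuracy at most $\beta+\varepsilon$.

The proof has three parts. A memory chosen in advance gives almost no advantage (Lemma 1). Any advantage gained by choosing it well comes from runs that visit a small set of views (Theorem 2). Finally, shallow runs cannot find any small set often (Theorem 3).

### 3.1 Clean runs

Fix a memory independently of the environment, and condition on the cells read before the input arrives. Let $R$ be the set of stored and rehearsed views, so $|R|\le S+T$. Cells belonging to views outside $R$ remain independent, with their original laws.

Exploration produces views $v_0,v_1,\dots$. We may assume it never applies the same move twice to the same $v_i$. For the analysis, *interrupt* it at the first $v_i$ that lies in $R$ or equals an earlier $v_j$, before the appearance of $v_i$ is read. We call the resulting process a *run*. The views preceding any interruption are *new*, and an uninterrupted run is *clean*. Every cell that a run reads belongs to a new view.

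**Lemma 1.** Over the remaining cells and $(v_0,y)$,
$$\Pr[\text{interrupted}]\le \frac{(T+1)(|R|+T)}{N},\qquad \Pr[\text{clean and correct}]\le\beta .$$

*Proof.* Each move of a run reads a previously unread cell. Hence each $v_i$, given the past, falls among the at most $|R|+T$ excluded views with probability at most $(|R|+T)/N$.

For the second bound, draw i.i.d. appearances $\xi_0,\dots,\xi_T$ independently of $(v_0,y)$ and of the outcomes. Assign $\varphi(v_i)=\xi_i$ whenever $v_i$ is new. This generates the run with its correct law. On a clean run the output equals a fixed function of $\xi_0,\dots,\xi_T$, and that function is independent of $y$. ∎

### 3.2 Small sets account for the advantage

Let $x=(x_c)$ be finitely many independent cells with finite ranges. Consider a finite mixture of decision trees, each reading at most $d\ge 1$ cells and none twice. Let $\alpha(x;B)$ be the probability that it accepts $x$ without reading a cell of $B$. Put $\alpha=\mathbb E\,\alpha(x;\emptyset)$.

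**Theorem 2.** Let $\varepsilon\in(0,1)$, $k\ge1$ and $H=\ln(11d/\varepsilon)$. With probability at least $1-2\exp(-\varepsilon^2k/(100H))$ over $x$, there is a set $B$ of at most $k$ cells with $\alpha(x;B)\le\alpha+\varepsilon$.

The statement follows the pattern of the deletion method for upper tails (Janson and Ruciński, 2004). Related concentration bounds require non-adaptive trees (Gavinsky et al., 2015) or lose powers of $d$ (Beck et al., 2012; Alekseev et al., 2025). We reveal cells in random order, as in Eldan et al. (2023), and use an entropy version of the level-one inequality of Schramm and Steif (2010).

*Proof.* Discard values of probability zero and set $\lambda=2/k$. A *transcript* $z$ is a set of pairs (cell, value). Let $w(z)$ be the probability that the chosen tree has an accepting leaf with transcript $z$. Then $\alpha(x;\emptyset)=\sum_{z\subset x}w(z)$.

Let there be $n$ cells. Order them uniformly at random and reveal all but the last $n_0=\lfloor\varepsilon n/(4d)\rfloor$. Write $U$ for the set revealed so far. We also maintain a set $F$ of *forbidden* pairs, initially empty, and call $z$ *live* if it contains no forbidden pair. Define
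$$Z=\sum_{z\text{ live}}w(z)\Pr[z\subset x\mid x_U]+\lambda\sum_{(c,\xi)\in F}\Pr[x_c=\xi\mid x_U].$$
Initially $Z=\alpha$. For $c\notin U$ define
$$\mu(c,\xi)=\sum_{z\text{ live},\ (c,\xi)\in z}w(z)\Pr[z\subset x\mid x_U,\ x_c=\xi].$$

Before each revelation, forbid pairs with $\mu(c,\xi)>\lambda$, one at a time, until none remains. Each such operation changes $Z$ by $\Pr[x_c=\xi]\,(\lambda-\mu(c,\xi))<0$.

Revealing $c$ then changes $Z$ by $b(c,x_c)-\mathbb E\,b(c,x_c)$, where
$$b(c,\xi)=\mu(c,\xi)+\lambda\mathbf 1_{(c,\xi)\in F}.$$
Since $\mu$ vanishes on forbidden pairs, $0\le b\le\lambda$.

We claim that just before each revelation,
$$\sum_{c\notin U}\operatorname{Var}\mu(c,x_c)\le 4\lambda/e. \tag{1}$$
Run the mixture with $x_U$ fixed and the other cells random. For a node $\nu$ of one of its trees, let $\rho_\nu$ be the probability of reaching it. Let $g_\nu$ be the conditional probability of ending with a live accepting transcript. If $\nu$ reads $c\notin U$, let $g_{\nu,\xi}$ be this probability after the answer $\xi$. Then
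$$\mu(c,\xi)=\sum_{\nu\text{ reads }c}\rho_\nu g_{\nu,\xi},\qquad \bar\mu(c):=\mathbb E\,\mu(c,x_c)=\sum_{\nu\text{ reads }c}\rho_\nu g_\nu .$$
Both are at most $\lambda$. Nodes with $g_\nu=0$ contribute nothing, so Cauchy–Schwarz gives
$$(\mu(c,\xi)-\bar\mu(c))^2\le2\lambda\sum_{\nu\text{ reads }c}\rho_\nu\frac{(g_{\nu,\xi}-g_\nu)^2}{g_{\nu,\xi}+g_\nu}.$$
Apply the inequality $(u-v)^2/(u+v)\le2(u\ln(u/v)-u+v)$ and average over $\xi$. With $\eta(u)=u\ln u$, the left side of (1) is at most
$$4\lambda\sum_\nu\rho_\nu\big(\mathbb E_\xi\,\eta(g_{\nu,\xi})-\eta(g_\nu)\big).$$
This sum telescopes from the roots to the leaves. We have $\eta=0$ at leaves and $\eta\ge-1/e$ at roots, which proves (1).

While $Z\le3/2$, it follows that
$$\sum_{c\notin U}\operatorname{Var}b(c,x_c)\le8\lambda/e+2\lambda Z\le6\lambda.$$
When $j$ cells are unrevealed, the next is uniform among them, so the next increment has conditional variance at most $6\lambda/j$.

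Sum the increments due to revelations, stopping when $Z$ first reaches $\alpha+\varepsilon/2$. This is a martingale with increments at most $\lambda$ and total conditional variance at most
$$6\lambda\sum_{j=n_0+1}^n\frac1j\le6\lambda H=:W.$$
By the inequality of Freedman (1975), such a martingale reaches $t$ with probability at most $\exp(-t^2/(2W+2\lambda t/3))$. Taking $t=\varepsilon/2$, we find that $Z$ reaches $\alpha+\varepsilon/2$ with probability at most $\exp(-\varepsilon^2k/(100H))$.

Suppose it does not. Let $B$ be the set of revealed cells $c$ with $(c,x_c)\in F$ at the end. Then $\lambda|B|\le Z<2$, so $|B|\le k$. A transcript $z\subset x$ that avoids both $B$ and the unrevealed cells is live. Therefore
$$\alpha(x;B)\le\alpha+\varepsilon/2+\Pr[\text{the tree reads an unrevealed cell on }x].$$
For each fixed $x$, the last term has mean at most $dn_0/n\le\varepsilon/4$ over the order. It is thus at most $\varepsilon/2$ for at least half of the orders. So if $x$ admits no suitable $B$, then $Z$ reaches $\alpha+\varepsilon/2$ for at least half of the orders. This proves the theorem. ∎

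### 3.3 Shallow runs miss every small set

Return to the fixed memory and rehearsal of Section 3.1. For $B\subset V$, let $h(B)$ be the probability over $v_0$ that some new view of the run lies in $B$.

**Theorem 3.** For every $\varepsilon\in(0,1)$ there is a constant $C_1$ such that the following holds for each integer $k\ge1$ with
$$ksT\le N\exp\big(-C_1\sqrt{\ln|V|}\big).$$
With probability at least $1-e^{-k}$ over the remaining cells, $h(B)\le\varepsilon$ for all $B$ with $|B|\le k$.

The usual approach pools about $k$ runs and bounds the number of views known to lead to $B$. That approach loses too much. An algorithm making all $kT$ moves together can build a large shallow tree directed toward $B$, as in Kelsey and Kohno (2006). We must use the fact that one run does not see the moves of another. The tool for this comes from voting theory.

**Lemma 2** (Jiang et al., 2020, Theorem 1, for rankings)**.** For any probability distribution on rankings of a finite set $V$, and any integer $K\ge1$, there is a set of at most $K$ elements with the following property. Each $v\in V$ is ranked above all of its members with probability at most $32/K$.

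The published statement has equally weighted voters. General weights follow by rational approximation, since there are finitely many sets.

*Proof of Theorem 3.* Put
$$\Gamma=\frac N{k(s+1)T},\qquad\theta=\tfrac12\ln\Gamma,\qquad q=\lfloor k\sqrt\Gamma\rfloor,\qquad\lambda=\frac1{2k}.$$
For large $C_1$ we have $\Gamma>1$.

A *$B$-run* is a run that also stops at its first new view in $B$, in which case it *succeeds*. The *path* of a successful $B$-run is the chain of moves from $v_0$ to that view. It contains at most $s+1$ views.

Make a first batch of $k$ independent $B$-runs, and let $A$ be the set of views on their paths. Then make a second batch of $q$ independent $B$-runs. Let $J_B$ count the move cells that are read in the second batch, are not read in the first, and have outcome in $A$. Let $\bar J_B$ be the expectation of $J_B$ given the environment.

*Step 1: $\bar J_B$ is small for every small $B$.* Fix $B$. The second batch reads at most $qT$ previously unread move cells. Given the past, each has outcome in $A$ with probability at most $k(s+1)/N$. By Jensen's inequality,
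$$\mathbb E\,e^{\theta\bar J_B}\le\mathbb E\,e^{\theta J_B}\le\exp(qe^\theta/\Gamma)\le e^k.$$
There are at most $(|V|+1)^{65k}$ sets of size at most $65k$. By Markov's inequality and a union bound, with probability at least $1-e^{-k}$ all of them satisfy
$$\bar J_B\le k\,\frac{2+65\ln(|V|+1)}{\theta}. \tag{2}$$

Now fix an environment in which $h(B_0)>\varepsilon$ for some $B_0$ with $|B_0|\le k$. We construct a set that violates (2).

*Step 2: no move is read often.* Each input $v_0$ ranks $V$ as follows. The new views of its run come first, in order of occurrence, and the rest follow in any order. Let $B_1$ be given by Lemma 2 with $K=64k$, and put $B=B_0\cup B_1$. Then $|B|\le65k$, and a $B$-run succeeds with probability more than $\varepsilon$.

If a $B$-run reads the cell $v\cdot a$, its input ranks $v$ above every member of $B_1$. So the probability $\pi(c)$ that a $B$-run reads a given move cell $c$ satisfies
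$$\pi(c)\le\lambda. \tag{3}$$

*Step 3: merging paths contribute to $J_B$.* Let $f(v)$ and $f(c)$ be the probabilities that a $B$-run succeeds with the view $v$, respectively the move cell $c$, on its path. Put $\bar f(v)=\min\{f(v),\lambda\}$. For a move cell $c$ with outcome $v$, put
$$\delta(c)=\bar f(v)-f(c).$$
Since $f(c)\le f(v)$ and $f(c)\le\pi(c)\le\lambda$, we have $0\le\delta(c)\le\lambda$.

With probability $f(v)-f(c)\ge\delta(c)$, a $B$-run succeeds with $v$ on its path but not $c$. *Such a run does not read $c$ at all.* Indeed, a successful run produces distinct views, and reading $c$ would produce $v$ a second time.

Using (3), the probability that the first batch puts $v$ in $A$ without reading $c$ is therefore at least
$$(1-\pi(c))^k-(1-\pi(c)-\delta(c))^k\ \ge\ k\delta(c)(1-1/k)^{k-1}\ \ge\ k\delta(c)/3.$$
Independently, the second batch reads $c$ with probability at least $1-(1-f(c))^q\ge qf(c)/(1+qf(c))$. Hence
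$$\bar J_B\ge\frac k3\sum_c f(c)\,\frac{q\,\delta(c)}{1+qf(c)}. \tag{4}$$

*Step 4: paths must merge often.* Let $\psi(t)=\ln(1+qt)$, and consider a path $u_0,c_1,u_1,\dots,c_j,u_j$. We have $f(c_i)\le\bar f(u_{i-1})$. Since $\psi$ is increasing and concave,
$$\psi(\bar f(u_i))-\psi(\bar f(u_{i-1}))\le\psi(\bar f(u_i))-\psi(f(c_i))\le\frac{q\,\delta(c_i)}{1+qf(c_i)}.$$
Sum along the path and take expectations, counting unsuccessful runs as zero. This shows that the sum in (4) is at least
$$\mathbb E\,\psi(\bar f(u_j))-\mathbb E\,\psi(\bar f(u_0)).$$

The probability of ending at a view $v\in B$ with $f(v)<\varepsilon/(130k)$ is at most $\varepsilon/2$. Also $\varepsilon/(130k)\le\lambda$ and $q\ge ke^\theta/2$. Thus
$$\mathbb E\,\psi(\bar f(u_j))\ge\frac\varepsilon2\ln\Big(1+\frac{\varepsilon q}{130k}\Big)\ge\frac\varepsilon2\Big(\theta-\ln\frac{260}\varepsilon\Big).$$
Each input has probability at most $1/N$, so
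$$\mathbb E\,\psi(\bar f(u_0))\le\frac qN\sum_vf(v)\le\frac{q(s+1)}N\le1.$$
Substituting in (4) gives
$$\bar J_B\ge\frac k3\Big[\frac\varepsilon2\Big(\theta-\ln\frac{260}\varepsilon\Big)-1\Big].$$
By hypothesis $\theta\ge\frac12\big(C_1\sqrt{\ln|V|}-\ln2\big)$. For $C_1$ large in terms of $\varepsilon$, this contradicts (2). (If $|V|=1$ the choice of $C_1$ has no effect; here and above we assume $|V|\ge2$.) ∎

### 3.4 Proof of Theorem 1

Put $L=\ln|V|$ and $k=\lceil SL^3\rceil$. Since $N\le|V|$, the hypothesis forces $L\ge C^2$.

Fix a memory and condition on its rehearsal. Consider the mixture of trees that draws $(v_0,y)$ from $p$, performs the run, and accepts if the run is interrupted or its output is correct. It reads at most $2T+1\le3|V|$ cells. In every environment its acceptance probability is at least the predictor's accuracy. For large $C$, Lemma 1 gives $\alpha\le\beta+\varepsilon/3$.

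Apply Theorems 2 and 3 with $\varepsilon/3$. The hypothesis of Theorem 3 holds for large $C$, because $2L^3\le e^{4\sqrt L}$. Let $B$ be the set of cells from Theorem 2, and $B'$ the set of views to which they belong. A run that reads a cell of $B$ has a new view in $B'$. Therefore
$$\text{accuracy}\le\alpha(x;B)+h(B')\le\beta+\varepsilon.$$

This fails with probability at most $3\exp(-c_\varepsilon SL^2)$, for some $c_\varepsilon>0$. There are at most $2^S(|V|+1)^S$ memories. For large $C$, a union bound gives total failure probability at most $1/|V|$. ∎

## 4 Group-invariant features

Let $G$ be any group of order $N$. Take $V=\{0,1\}\times G$, with $G$ acting on the second coordinate. The marginal of $p$ is uniform and the label is the first coordinate, so the two orbits are the views of two objects.

Appearances are uniform on a set $X$ of size $N^4$. With probability at least $1-2/N^2$ they are distinct, and they then define an unknown action of $G$ on the support of the data.

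The moves are $\Sigma=\{0,1,\dots,N\}$, with
$$(y,g)\cdot a=(y,\gamma_{y,g,a}\,g),$$
where the $\gamma_{y,g,a}$ are independent and uniform in $G$. A learner can therefore repeat a move, but does not know which group element the move applies. One may think of move $0$ as letting time advance by one frame.

This environment is $N$-spread with $\beta=1/2$. Predicting the label means computing the projection to the orbit space. Expected errors below are averaged over the environment and the training.

**Theorem 4.** For every $\varepsilon\in(0,1/4)$ there is a constant $C$ such that the following hold in this environment, for $N\ge C$ and learners as in Definition 2.

(a) If $T(Ss+T)\le Ne^{-C\sqrt{\ln N}}$, every learner has expected error at least $1/2-\varepsilon$, even if its training inspects the whole environment.

(b) If $T(Ss+T)\ge CN$, some learner has expected error at most $\varepsilon$. It trains on one labeled example with at most $CN/T$ moves.

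(c) Suppose training obtains at most $n$ views, by drawing labeled examples and making moves, and stores only such views. Then the expected error is at least $1/2-(T+1)(n+2T)/N$.

*Proof.* For (a), fix the predictor's random choices and apply Theorem 1 with $\varepsilon/2$ and $|V|=2N$. Part (b) is proved in Appendix B. For (c), condition also on the training and include its views in $R$. Then $|R|\le n+T$, and the proof of Lemma 1 applies unchanged. ∎

By (c), the training cost in (b) is optimal up to a constant whenever $T$ is below a small multiple of $\sqrt N$.

**Corollary.** In this environment, with depth at most $s$, the least value of $S+T$ that achieves a fixed error $\varepsilon\in(0,1/4)$ is
$$N^{o(1)}\max\big\{\sqrt{N/s},\ N^{1/3}\big\}.$$

*Proof.* Let $Q=S+T$. Depth beyond $T$ cannot be used, so (a) gives $2Q^2\min\{s,Q\}\ge N^{1-o(1)}$. Conversely, take $S=T$ equal to a large multiple of the stated maximum, and apply (b) with depth $\min\{s,T\}$. ∎

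Suppose $G$ is a product of a fixed number of factors, each of order $m$. Call the cost *additive* if $S+T\le m^{1+o(1)}$. With the moves above, which range over the whole group, there are three cases.

- For two factors, additive cost is achieved at depth one.
- For three factors, it is achievable, but only at depth $m^{1-o(1)}$ or more.
- For four or more factors, it is impossible at every depth.

## 5 Conclusions

When nothing is known about the action, the order of the group reappears in the cost of the invariant feature. Composing transformations divides that cost by the depth and, up to a subpolynomial factor, by no more. The optimal learner stores a few frames and lets its input evolve until it meets one of them. This resembles the memory-based schemes of Poggio et al. (2012). Within our model, no other encoding of the training data and no adaptive choice of moves improves the exponent.

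## A Remarks on losses

Theorem 1 extends to any loss with values in $[0,1]$. Let the tree of Section 3.4 accept a clean run with probability one minus its loss. Replace $\beta$ by one minus the infimum of the risks of constant predictions. The same proof then shows that no memory improves on that infimum by more than $\varepsilon$. Labels may be noisy, and moves need not preserve them.

## B The matching learner in detail

We prove Theorem 4(b). Choose large integers $K\ll M\ll C$, in that order, depending on $\varepsilon$.

Let $(u,y_0)$ be the labeled example. The memory holds $y_0$ and some views from the orbit of $u$. The predictor outputs $y_0$ if its exploration sees a stored or rehearsed appearance, and $1-y_0$ otherwise. When appearances are distinct, it never errs on the other orbit. It remains to bound the probability of a miss when $v_0$ is uniform on the orbit of $u$.

**Case 1: $T\ge K\sqrt N$.** Store $u$ and let $t=\lceil K\sqrt N\rceil$. Rehearse $u\cdot1,\dots,u\cdot t$ and explore $v_0\cdot1,\dots,v_0\cdot t$. If $v_0\ne u$, these are independent uniform samples. The first has at least $t/2$ distinct members with probability at least $1-2t/N$. So the miss probability is at most $2t/N+e^{-K^2/2}$.

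In the remaining cases $T<K\sqrt N$, and hence $SsT\ge CN/2$.

**Case 2: $T<M^2$.** Here $S\ge N$. Apply moves $1,\dots,N$ to $u$, and then to $K-1$ distinct outcomes other than $u$. Such outcomes exist with probability $1-o(1)$. Store all distinct results. These $KN\le CN/T$ moves read distinct cells, so the input itself is stored with probability at least $1-e^{-K}-o(1)$.

**Case 3: $M^2\le T<K\sqrt N$.** Put
$$t=\lfloor T/M\rfloor,\qquad\ell=\lceil s/M^2\rceil,\qquad P=\lfloor t/\ell\rfloor,\qquad m=\lceil KN/(\ell t)\rceil.$$
Then $t\ge T/(2M)$, $\ell\le4t/M$, $2\ell-1\le s$ and $t/2\le P\ell\le t$. Also $m\le2KN/(\ell t)\le\min\{S,N\}$, and so $m\ell^2\le8KN/M$.

*Training.* For $a=1,\dots,m$, form the chain that starts at $u\cdot a$ and continues with $\ell-1$ applications of move $0$. Store its last view. This takes $m\ell\le4KMN/T$ moves.

A chain consists of independent uniform views until it meets $u$, itself or an earlier chain. Such a meeting has probability at most $\ell(m\ell+1)/N\le16K/M$. By Markov's inequality, with probability at least $1-32K/M$, at least half of the chains have no meeting. The set $A$ of views on the chains then satisfies
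$$|A|\ge m\ell/2\ge KN/(2t).$$

*Exploration.* For $a=1,\dots,P$, form the chain that starts at $v_0\cdot a$ and continues with $2\ell-2$ applications of move $0$. This uses at most $2t\le T$ moves, at depth $2\ell-1\le s$. If one of the first $\ell$ views of such a chain lies in $A$, the chain follows a training chain from there and reaches a stored view.

Expose these $P\ell$ views in order. If $v_0\ne u$, they are independent and uniform until one lies in $A$ or repeats an earlier one. A repetition comes first with probability at most $t^2/N\le K^2/M^2$. Independent uniform views all miss $A$ with probability at most $(1-|A|/N)^{t/2}\le e^{-K/4}$. The miss probability is therefore at most
$$\frac{32K}M+\frac{K^2}{M^2}+e^{-K/4}+\frac1N .$$

In each case the choice of constants makes the miss probability at most $\varepsilon$. The expected error is then at most $\varepsilon/2+2/N^2\le\varepsilon$. ∎

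## C Further discussion

The assumption that appearances are identically distributed enters only in the second bound of Lemma 1. The rest of Section 3 also holds when $\varphi(v)=v$. Let the tree of Section 3.4 accept only interrupted runs. Under the hypothesis of Theorem 1 we then obtain the following: with probability at least $1-1/|V|$, every memory leaves the run clean with probability at least $1-\varepsilon$.

This has a consequence for hashing. Take views to be the $N$ chaining values of a random Merkle–Damgård compression function, moves to be message blocks, and $v_0$ to be a random salt. A collision between two messages of at most $s$ blocks can be checked with $2s$ further moves, and checking it interrupts the run. So constant success probability requires $T(Ss+T)\ge N^{1-o(1)}$, for attackers that only evaluate messages of at most $s$ blocks starting from the salt. This is the threshold conjectured by Akshima et al. (2020). Their conjecture allows queries at arbitrary chaining values, and we do not prove it in that generality.

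Three questions remain for the learning problem. We do not know whether the factor $e^{O(\sqrt{\log N})}$ can be made polylogarithmic. Our proof does not cover moves from stored views that depend on the input. Finally, it does not give the threshold $|G|$ when moves satisfy known algebraic relations or stay within one small factor of $G$. Such moves let a predictor revisit views on purpose, and Step 3 of Theorem 3 relies on revisits being rare.
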